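\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\quad}
\newcommand{\pf}{\medskip\noindent Proof:\ \ }
\newcommand{\eop}{\hfill$\Box$}
\begin{document}

\begin{center}
{\bf\LARGE Parameters versus Degree in the Edge Theorem\\[4pt] for Multivariable Systems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 0.5cm
\begin{center}
\begin{minipage}{14cm}
{\bf Abstract:} The multivariable Edge Theorem reduces robust Hurwitz stability of a
degree-invariant $n\times n$ matrix of real polytopic or interval polynomials to finitely many
families with $n$ parameters. We determine how far this number can be lowered when any finite
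collection of auxiliary families, described by polynomials in the data and in $k$ parameters,
may be tested. For a fixed positive bound on the degree of the entries, exact tests of degree
$n^{O(1)}$ exist if and only if $k=\Omega(n/\log n)$. If $k\to\infty$ and $k=o(n/\log n)$, the
least degree of an exact test is $6^{(1+o(1))n/k}$. The bounds concern algebraic degree, not
running time.
\end{minipage}
\end{center}

\section{Introduction}

Kharitonov's theorem \cite{Khar} decides the Hurwitz stability of a real interval polynomial from
four of its members. The Edge Theorem of Bartlett, Hollot and Huang \cite{Bart} decides the
stability of a degree-invariant polytope of polynomials from finitely many segments. Both results
have two virtues: the families to be tested have few parameters, and they are obtained from the
data by formulas of low degree. For multilinear dependence, Ackermann \cite{Ack} showed that
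instability may be confined to the interior of the parameter box.

For interval matrices the vertices do not suffice \cite{BH}, and general polytopes of $n\times n$
matrices require faces of dimension $2n-4$ \cite{Cobb}. For polynomial matrices with independent
entries, faces of dimension $n$ are enough. This is due to Kokame and Mori \cite{Mori} for interval
entries and to Wang, Wang, Zhang and Yu \cite{WWZY} for polytopic entries. The $2n$-parameter
closed-loop criterion of Kamal and Dahleh \cite{Kam} has also been reduced to $n$ parameters
\cite{WWY}. Counterexamples about faces cannot tell whether $n$ is the true limit, because a test
could use curved subsets that move with the data, or polynomials outside the family. For instance,
Elgersma, Freudenberg and Morton \cite{EFM} locate the worst parameters at a fixed frequency by
solving polynomial systems. NP-hardness \cite{Nem} does not settle the matter either, since the
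number of families tested in these theorems is already exponential.

We consider the model of \cite{WWZY},
\begin{equation}\label{model}
{\cal F}(s)=\left\{(a_{ij}(s))_{n\times n}:\
a_{ij}(s)\in\mbox{conv}\{b^1_{ij}(s),\dots,b^m_{ij}(s)\}\right\},
\end{equation}
where $m\ge2$ and the $b^l_{ij}$ are real polynomials of degree at most $d$, with $d\ge1$. A test
may examine any finite number of auxiliary $k$-parameter families and combine the answers in any
way (Definition 3). Let $\Delta_n(k)$ be the least degree of such a test that decides robust Hurwitz
stability of all degree-invariant families (\ref{model}). We prove that, for $3\le k\le n$ and an
absolute constant $c_0$,
\begin{equation}\label{main}
\frac14\left(\frac{6^n}{432\,n^6}\right)^{1/(k+3)}\ \le\ \Delta_n(k)\ \le\ c_0\,d\,n^4\,6^{n/(k-2)} .
\end{equation}
Thus, for fixed $d$ and degree polynomial in $n$, the $n$ parameters of \cite{Mori,WWZY} can be
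reduced by a factor of order $\log n$, and by no more. The lower bound needs no complexity
assumption. The upper bound is attained by subfamilies of ${\cal F}(s)$ itself.

Some related facts are classical. Eliminating $k$ real variables from polynomials of degree
$\Delta$ gives degree $\Delta^{O(k)}$ \cite{BPR}, and one auxiliary variable suffices to describe
any semialgebraic set by an equation of high degree \cite{Peck}. We know of no earlier
two-sided trade-off such as (\ref{main}) for stability tests. Our lower bound follows the idea of
measuring an optimization problem by its algebraic degree \cite{NPS,DHOST}. Our upper bound combines
Perron's dimension count \cite{Perron}, Canny's use of the lowest coefficient of a perturbation
\cite{Canny}, Kronecker's differentiation argument (see \cite{Rou}), and test sequences in the
spirit of \cite{HS}. The saving comes from using many linear forms where Kronecker uses one.

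\section{Preliminaries}

Throughout, $\ii=\sqrt{-1}$, $Q=\diag(q)$, and $\mathbf 1$ is the all-ones vector. The data $x$ of
(\ref{model}) is the vector of all coefficients of the $b^l_{ij}$.

\head{Definition 1} A polynomial is stable if it has no zero with $\re s\ge0$. A polynomial matrix
is stable if its determinant is. A family is robustly stable if all its members are stable. It is
degree-invariant if their determinants are nonzero and have a common degree.

\head{Definition 2} Choose a permutation $\sigma$. Let each entry $a_{\sigma(j)j}$ range over a
segment joining two of its generators $b^l_{\sigma(j)j}$, and fix every other entry at one of its
generators. The resulting subset of ${\cal F}(s)$ is a test face. It has the form
\begin{equation}\label{face}
\{A(s)+B(s)Q:\ q\in[0,1]^n\},
\end{equation}
where the coefficients of $A(s)$ and $B(s)$ are linear in $x$.

\head{Definition 3} Let $k\ge0$ and $\Delta\ge2$ be integers. A question with $k$ parameters and
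degree $\Delta$ reads:
\begin{center}
is $p(s;x,t)$ stable for every $t\in\R^k$ that satisfies $\Phi(x,t)$?
\end{center}
Here $p$ is a real polynomial of total degree at most $\Delta$ in $(s,x,t)$, and $\Phi$ is a finite
Boolean combination of real polynomial inequalities of degree at most $\Delta$. A
$(k,\Delta)$-test is a Boolean combination of finitely many such questions. It is exact if, on
degree-invariant data, it accepts precisely the robustly stable families. The least $\Delta$ for
which an exact test exists is $\Delta_n(k)$; the dependence on $m,d$ is suppressed.

\medskip
The number of questions and their real coefficients are unrestricted. Auxiliary polynomial
matrices, such as Kronecker sums, are covered through their determinants.

\head{Definition 4} A set $U\subset\R^N$ has type $(M,E)$ if its boundary is covered by the zero
sets of $M$ nonzero real polynomials, each of degree at most $E$.

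\head{Definition 5} For $\xi=(G,a,b)\in\C^{r\times r}\times\C^r\times\C^r$, put
$$
f_\xi(q)=a^T(G+Q)^{-1}b,\qquad
\varphi(\xi)=\max_{q\in{\cal B}}\re f_\xi(q),\qquad {\cal B}=[-\tfrac12,\tfrac12]^r .
$$
At $\xi_0=((1+\ii)I,\mathbf 1,\mathbf 1)$ we have $\re f_{\xi_0}(q)=\sum_i(1+q_i)/(1+(1+q_i)^2)$,
which has a unique and nondegenerate maximum at $q=0$. By compactness and the implicit function
theorem, we can fix an open ball $\cal N$ about $\xi_0$ such that, for $\xi\in\cal N$:
\begin{itemize}
\item[(i)] $\im G$ is invertible, and $\re G+s\im G+Q$ is stable for all $q\in\cal B$;
\item[(ii)] the maximum is attained at a single interior point, which is nondegenerate and depends
real-analytically on $\xi$.
\end{itemize}

\head{Definition 6} $\delta_r$ is the constant term of $(2+X+X^{-1}+Y+Y^{-1})^r$.

\medskip
The first values are $2,8,32,148,712$. By symmetry, $\delta_{2j}$ is the sum of the squared
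coefficients of the $j$th power. There are at most $(2j+1)^2$ of these coefficients, and their sum
is $6^j$. The Cauchy--Schwarz inequality and $\delta_{2j+1}\ge2\delta_{2j}$ give
\begin{equation}\label{delta}
\delta_r\ge\frac{6^r}{3(r+1)^2}.
\end{equation}

\head{Lemma 1} (Multivariable Edge Theorem \cite[Theorem 1]{WWZY}) A degree-invariant family
(\ref{model}) is robustly stable if and only if all its test faces are.

\medskip
Degree invariance enters \cite{WWZY} through the scalar Edge Theorem. In our terms, Lemma 1
provides an exact $(n,n(d+2))$-test. Lemmas 2--5 prepare the lower bound, and Lemma 6 the upper
bound.

\head{Lemma 2} Let $U_1,U_2,\dots\subset\R^N$ have type $(M,E)$. There are a subsequence and $M$
nonzero polynomials of degree at most $E$ such that, on each closed ball avoiding their zeros, the
indicator function of $U_j$ is constant for all large $j$ in the subsequence. In particular, a
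pointwise limit of sets of type $(M,E)$ has type $(M,E)$.

\pf Scale the $M$ polynomials of each $U_j$ to have coefficient vectors of norm one, and pass to a
subsequence along which they converge. A closed ball avoiding the zeros of the limits eventually
avoids the zeros of the approximants. It then misses the boundary of $U_j$. \eop

\medskip
The next lemma is a form of the usual elimination bound \cite{BPR}. We prove it because we need
the exponent $\kappa+1$ rather than $O(\kappa)$.

\head{Lemma 3} Let $\Phi(x,t)$ be a Boolean combination of polynomial inequalities of degree at most
$\Delta$ on $\R^N\times\R^\kappa$, where $\Delta\ge2$ and $\kappa\ge1$. Then
$U=\{x:\exists t\ \Phi(x,t)\}$ has type $(M,E)$, where
$$
E=(N+2\kappa+1)^2(4\Delta)^{\kappa+1}
$$
and $M$ depends only on the number of inequalities.

\pf Write $\Phi$ as a disjunction of systems of inequalities $f\le0$ and $f<0$, and treat each system
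separately. Add the constraint $|t|^2-R^2\le0$ and replace each $f<0$ by $f+1/R\le0$. As
$R\to\infty$, the projections increase to the original one. By Lemma 2 we may therefore assume
$$
U=\{x:\ \exists t\ \ f_i(x,t)\le0,\ i=0,\dots,J\},\qquad f_0=|t|^2-R^2 .
$$
For $\beta\in\R^\kappa$ and $\gamma\in\R^{J+1}$, let
$$
\mu(x)=\min_t\max_i\,\bigl(f_i(x,t)-\beta^Tt-\gamma_i\bigr),\qquad U_{\beta\gamma}=\{x:\mu(x)\le0\}.
$$
Because of $f_0$, the minimum is attained and $\mu$ is continuous. So $\mu(x)=0$ at every boundary
point $x$ of $U_{\beta\gamma}$. At a minimizing $t$, zero is a convex combination of the gradients of
the active functions. By Carath\'eodory's theorem there are a set $I$ of $j\le\kappa+1$ indices and
weights $\lambda_i$ with sum one such that
\begin{equation}\label{kkt}
\beta=\sum_{i\in I}\lambda_i\nabla_tf_i(x,t),\qquad \gamma_i=f_i(x,t)-\beta^Tt\quad(i\in I).
\end{equation}
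Eliminate one $\lambda_i$. Then (\ref{kkt}) expresses the $\nu+1$ quantities $(x,\beta,\gamma_I)$ as
polynomials in the $\nu=N+\kappa+j-1$ variables $(x,t,\lambda)$. Give weight $1$ to $x$ and $t$,
weight $\Delta$ to $\lambda$, and weight $2\Delta$ to $\beta$ and $\gamma_I$. The substitution
(\ref{kkt}) does not increase weighted degree.

Count the monomials of weighted degree at most $E$ by comparison with the volume of a simplex. Their
numbers in $(x,\beta,\gamma_I)$ and in $(x,t,\lambda)$ are, respectively,
$$
\mbox{at least }\ \frac{E^{\nu+1}}{(\nu+1)!\,(2\Delta)^{\kappa+j}}
\qquad\mbox{and at most }\ \frac{(E+\nu\Delta)^\nu}{\nu!\,\Delta^{j-1}}<\frac{3E^\nu}{\nu!\,\Delta^{j-1}},
$$
where we used $E\ge\nu^2\Delta$. The first number is the larger, since
$E\ge3(\nu+1)2^{\kappa+j}\Delta^{\kappa+1}$. Hence some nonzero polynomial $P_I(x,\beta,\gamma_I)$ of
degree at most $E$ vanishes whenever (\ref{kkt}) holds.

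For $(\beta,\gamma)$ outside a proper algebraic set, every $P_I(\cdot,\beta,\gamma_I)$ is nonzero, so
$U_{\beta\gamma}$ has type $(2^{J+1},E)$. Let such pairs tend to zero with $\gamma_i>R|\beta|$ for all
$i$. Then $U\subset U_{\beta\gamma}$. By compactness in $t$, a point lying in infinitely many of
these sets lies in $U$. So they converge pointwise to $U$, and Lemma 2 applies. \eop

\head{Lemma 4} There exist $\xi,\xi'$ for which $f_\xi+f_{\xi'}$ has at least $\delta_r$
nondegenerate critical points $q\in\C^r$ with $G+Q$ and $G'+Q$ invertible.

\pf Write $f=f_\xi$, $\Gamma=(G+Q)^{-1}$, $u=\Gamma^Ta$ and $v=\Gamma b$. Differentiation in $q$ gives
\begin{equation}\label{der}
\partial_if=-u_iv_i,\qquad \partial_lv_i=-\Gamma_{il}v_l,\qquad \partial_lu_i=-u_l\Gamma_{li}.
\end{equation}

We first choose $\xi$. Let $I_1,I_2\subset\{1,\dots,r\}$ be disjoint and of equal size, possibly
empty, and put $I=I_1\cup I_2$. Call $q\in\C^r$ an $(I_1,I_2)$-point if its support is exactly $I$,
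the matrices $G+Q$ and $\Gamma_{I_1I_2}$ are invertible, and
$$
\{i:v_i=0\}=I_1,\qquad \{i:u_i=0\}=I_2 .
$$
By (\ref{der}), such a point is critical for the restriction of $f$ to the coordinate subspace
$\C^I$. The Hessian of this restriction has zero diagonal blocks and the invertible off-diagonal
block $(u_i\Gamma_{il}v_l)_{i\in I_1,\,l\in I_2}$, so it is nonsingular. Moreover
$\partial_lf\ne0$ for $l\notin I$.

Some $\xi$ has an $(I_1,I_2)$-point: choose $q,\Gamma,u,v$ with the stated properties and solve for
$G,a,b$. By (\ref{der}), the map $q_I\mapsto(v_{I_1},u_{I_2})$ has an invertible Jacobian there, so
all nearby $\xi$ have such a point too. The set of $\xi$ having one is constructible, by Chevalley's
theorem. As it has interior points, it contains a nonempty Zariski open set. We may thus fix one
$\xi$, with $G$ invertible, that has an $(I_1,I_2)$-point for every pair $(I_1,I_2)$.

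Next, for $\eps\ne0$, put $\xi'=(\eps^2G^{-1},\,-\eps^2G^{-T}a,\,G^{-1}b)$. If $Q$ and
$G+\eps^2Q^{-1}$ are invertible, so is $\eps^2G^{-1}+Q$, and the matrix inversion lemma gives
$$
f(\eps^2/q)=a^TG^{-1}b+f_{\xi'}(q),
$$
with division taken coordinatewise. So it is enough to count critical points of
$f(q)+f(\eps^2/q)$.

Partition the indices into $I_1,I_2,J_1,J_2,L$ with $|I_1|=|I_2|$ and $|J_1|=|J_2|$. Put
$I=I_1\cup I_2$ and $J=J_1\cup J_2$. Substitute $q_i=y_i$ on $I$, $q_i=\eps^2/y_i$ on $J$, and
$q_i=\eps y_i$ on $L$. Writing $y_I,y_J$ for the subvectors extended by zeros, we obtain
$$
f(q)+f(\eps^2/q)=f(y_I)+f(y_J)+
\eps\sum_{l\in L}\left(\partial_lf(y_I)\,y_l+\frac{\partial_lf(y_J)}{y_l}\right)+O(\eps^2),
$$
with a remainder holomorphic in $(\eps,y)$. Divide by $\eps$ the critical equations indexed by $L$.
At $\eps=0$ the system has $2^{|L|}$ solutions in which $y_I$ is a chosen $(I_1,I_2)$-point, $y_J$ is a
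chosen $(J_1,J_2)$-point, and $y_l^2=\partial_lf(y_J)/\partial_lf(y_I)$ for $l\in L$. At each of them
all coordinates are nonzero, and the Jacobian is block triangular with invertible diagonal blocks.
They therefore continue to nondegenerate critical points for small $\eps\ne0$.

All points obtained in this way are distinct for small $\eps$. Indeed, the orders of the $q_i$ in
$\eps$ determine $I,J,L$. The limit of $y$ then determines the signs of the square roots and, through
the zeros of $v$ at $y_I$ and at $y_J$, the sets $I_1$ and $J_1$. The sum of $2^{|L|}$ over all
partitions is $\delta_r$. \eop

\head{Lemma 5} If a nonzero polynomial in $(\re\xi,\im\xi,\theta)$ vanishes on the graph
$\{\theta=\varphi(\xi),\ \xi\in{\cal N}\}$, then its degree is at least $\delta_r$.

\pf Write the polynomial as $p(\xi,\bar\xi,\theta)$, where $p$ is a nonzero complex polynomial. Put
$\Psi=(f_\xi(q)+f_{\xi'}(q))/2$. Let $V$ be the set of complex triples $(\xi,\xi',q)$ such that $G+Q$
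and $G'+Q$ are invertible and $\nabla_q\Psi=0$. In the coordinates $(G+Q,G'+Q,q,u,v,u',v')$, formula
(\ref{der}) shows that
$$
V\cong GL_r\times GL_r\times\C^r\times\prod_{i=1}^r\{u_iv_i+u_i'v_i'=0\}.
$$
So $V$ is irreducible. Near a nondegenerate critical point, $V$ is the graph of a holomorphic
function $q(\xi,\xi')$, which we call a branch. A branch is open in $V$, so a regular function that
vanishes on one branch vanishes on all of $V$.

Consider the branch through $(\xi_0,\bar\xi_0,0)$. On it, the holomorphic function
$p(\xi,\xi',\Psi)$ vanishes whenever $\xi'=\bar\xi$, and hence identically. Therefore
$p(\xi,\xi',\Psi)=0$ on $V$.

Lemma 4 supplies $\delta_r$ disjoint branches over some ball in $(\xi,\xi')$. Suppose that two of
them, $q$ and $\tilde q$, have the same critical value throughout the ball. The gradient of a
critical value with respect to $a$ is $v/2$, so they have the same vector $v$. From
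$b=(G+Q)v=(G+\tilde Q)v$ we get $(q_i-\tilde q_i)v_i\equiv0$. But $v_i$ is not identically zero on
$V$, hence not on any branch. So $q\equiv\tilde q$, a contradiction. At a generic point of the ball,
$p(\xi,\xi',\cdot)$ is thus a nonzero polynomial with $\delta_r$ distinct roots. \eop

\head{Definition 7} Identify $\C$ with $\R^2$, and define subsets of $\C^2\times\C^2=\R^4\times\R^4$ by
$$
\begin{array}{l}
W_c=\{(v,\,cv;\ -cu,\,u):\ u,v\in\C\},\qquad c=0,1,\\[3pt]
W_*=\{(v,\,qv;\ -\ii q\lambda v,\,\ii\lambda v):\ v\in\C,\ q,\lambda\in\R\}.
\end{array}
$$
For $\tau\in\{0,1,*\}^n$, let $W_\tau$ consist of the pairs $(z,y)\in\R^{4n}\times\R^{4n}$ whose
blocks satisfy $(z_i;y_i)\in W_{\tau_i}$ for all $i$.

\head{Lemma 6} Let $1\le\ell\le n$, $N=4n$, $g=N(N+1)/2+\ell N$ and $e=\lceil15n\,6^{n/\ell}\rceil$.
Let $H$ be a symmetric $N\times N$ matrix and $C$ an $\ell\times N$ matrix of real variables, and let
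$h\in\R^N$, $T\in\R^\ell$. For each $\tau$ there is a nonzero polynomial $P(H,h,C,T)$ with rational
coefficients, of degree at most $e$ in $(h,T)$ and at most $ge$ in $(H,C)$, such that
\begin{equation}\label{rel}
P(H,\,y-Hz,\,C,\,Cz)=0\qquad\mbox{for all $H$, $C$ and all }(z,y)\in W_\tau .
\end{equation}

\pf On $W_*$, every form of degree $j$ is a combination of the functions
$(\re v)^{\alpha}(\im v)^{j-\alpha}q^{\beta}\lambda^{\gamma}$ with $0\le\alpha,\beta,\gamma\le j$.
There are $(j+1)^3\le6\binom{j+3}{3}$ of these. On the four-dimensional subspaces $W_0$ and $W_1$, the
forms of degree $j$ span a space of dimension $\binom{j+3}{3}$. Hence the polynomials of degree at
most $e$ span on $W_\tau$ a space of dimension at most
$$
\sum_{j_1+\dots+j_n\le e}\ \prod_{i=1}^n6\binom{j_i+3}{3}=6^n\binom{e+N}{N}.
$$
The left side of (\ref{rel}) has degree at most $e$ in $(z,y)$ and at most $ge+e$ in the $g$ variables
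$(H,C)$. So (\ref{rel}) is a homogeneous linear system for the coefficients of $P$, with
$$
\binom{e+N+\ell}{N+\ell}\binom{ge+g}{g}\ \mbox{ unknowns and rank at most }\
6^n\binom{e+N}{N}\binom{ge+e+g}{g}.
$$
Expanded in the parameters of $W_\tau$, the system has integer coefficients. It has a nonzero
solution because
$$
\frac{\binom{e+N+\ell}{N+\ell}}{\binom{e+N}{N}}\ge\Bigl(\frac{e}{N+\ell}\Bigr)^{\ell}\ge3\cdot6^n,
\qquad
\frac{\binom{ge+e+g}{g}}{\binom{ge+g}{g}}\le\Bigl(1+\frac1g\Bigr)^g<3 .
$$
\eop

\section{Main Results}

\head{Theorem 1} Let $n\ge3$, $m\ge2$, $d\ge1$ and $0\le k\le n$. Every exact $(k,\Delta)$-test for
(\ref{model}) satisfies
$$
(4\Delta)^{k+3}\ \ge\ \frac{\delta_{n-2}}{4n^4}\ \ge\ \frac{6^n}{432\,n^6}.
$$

\pf Put $r=n-2$. For $\xi=(G,a,b)$ let $G(s)=\re G+s\im G$, and define $a(s)$, $b(s)$ in the same way.
For $\theta\in\R$ and $\eps>0$ consider the real family
\begin{equation}\label{hard}
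F(s,q)=\begin{pmatrix}s&-1&0\\ 1&s+\eps\theta&\eps\,a(s)^T\\ 0&b(s)&G(s)+Q\end{pmatrix},
\qquad q\in{\cal B}.
\end{equation}
Its entries are points or segments of degree at most one, so it has the form (\ref{model}), with
repeated generators. For fixed $\eps$, its data is an affine function of $(\xi,\theta)\in\R^N$, where
$N=2r^2+4r+1$. Taking a Schur complement gives
$$
\det F=\det(G(s)+Q)\,\Bigl[s^2+1+\eps s\bigl(\theta-a(s)^T(G(s)+Q)^{-1}b(s)\bigr)\Bigr].
$$

Fix $\xi\in\cal N$ and $\theta\ne\varphi(\xi)$. The coefficient of $s^n$ in $\det F$ does not depend
on $q$, and tends to $\det\im G\ne0$ as $\eps\to0$. At $\eps=0$ there are $r$ roots in the open left
half plane and two simple roots $\pm\ii$. For small $\eps$ the former stay in that half plane, and the
latter move to
$$
\ii-\frac{\eps}{2}\bigl(\theta-f_\xi(q)\bigr)+O(\eps^2)
$$
and its conjugate. Both statements are uniform in $q\in\cal B$. Consequently, for all sufficiently
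small $\eps$, the family is degree-invariant, and
\begin{equation}\label{thr}
\mbox{the family (\ref{hard}) is robustly stable}\iff\theta>\varphi(\xi).
\end{equation}

Let $U_\eps\subset\R^N$ be the set of $(\xi,\theta)$ whose data the test accepts. A question has
answer ``no'' exactly when there are $t$ and $s$ with $\Phi(x,t)$, $\re s\ge0$ and $p(s;x,t)=0$. This
condition has $\kappa=k+2$ real quantified variables, and an affine substitution for $x$ does not
raise its degree. The boundary of a Boolean combination of sets lies in the union of their
boundaries. So by Lemma 3 the set $U_\eps$ has type $(M,E)$, with $M$ independent of $\eps$ and
$$
E=(N+2k+5)^2(4\Delta)^{k+3}\le4n^4(4\Delta)^{k+3}.
$$
Apply Lemma 2 along a sequence $\eps\to0$, obtaining polynomials $p_1,\dots,p_M$.

Every ball about a point of the graph of $\varphi$ contains a point above the graph and a point below
it. By (\ref{thr}), for all small $\eps$ the test accepts the first and rejects the second. Lemma 2
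then forces $p_1\cdots p_M$ to vanish on the whole graph. Since $\varphi$ is analytic on the ball
$\cal N$, one factor vanishes there identically. Lemma 5 gives $E\ge\delta_{n-2}$, and (\ref{delta})
gives the second inequality. \eop

\head{Theorem 2} Let $3\le k\le n$. For each test face (\ref{face}) there is a list of $2^{O(n)}$
pairs $(\pi,\rho)$ of polynomial maps from $(x,t)$, $t\in\R^k$, to $\R^n$, of degree
$O(dn^36^{n/(k-2)})$, with the following property. For every $x$, each root of the determinant of a
member of the face is also such a root for a member of one of the patches
\begin{equation}\label{patch}
\left\{A(s)+B(s)\diag\Bigl(\frac{\pi_i(x,t)}{\rho_i(x,t)}\Bigr):\ t\in\R^k,\ \rho_i>0,\
0\le\pi_i\le\rho_i\mbox{ for all }i\right\}.
\end{equation}
The implied constants are absolute. As the patches lie in the face, they may replace it for any
stability region.

\pf Put $\ell=k-2$ and use the notation of Lemma 6. The parameters will be
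$t=(\re s_0,\im s_0,T)$, with $s_0\in\C$ and $T\in\R^\ell$.

{\it Step 1: choices independent of the data.} For each $\tau$ take $P$ from Lemma 6, and regard it
as a polynomial in $\eta=(H,h)$ with coefficients in $\R[C,T]$. Choose a rational point
$\eta_1=(H_1,h_1)$, with $H_1$ positive definite, at which the top-degree parts of all these $3^n$
polynomials are nonzero elements of $\R[C,T]$. Expand
$$
P(\eta+\eps\eta_1,C,T)=\sum_j\eps^jP_j(\eta,C,T).
$$
By the choice of $\eta_1$, for every $\eta$ at least one $P_j(\eta,\cdot,\cdot)$ is a nonzero
polynomial. Also fix $J=N(N+1)/2+2N+1$ real $\ell\times N$ matrices $C^1,\dots,C^J$ whose entries,
taken together, are algebraically independent over $\mathbb Q$.

{\it Step 2: a null vector as a limit of minimizers.} Suppose that $A(s_0)+B(s_0)Q$ is singular for
some $q\in[0,1]^n$. Write $z_i=(v_i,w_i)\in\C^2$, and consider the closed cone
$K=\{(v,qv):v\in\C,\ 0\le q\le1\}$. For some index $l$, the nonnegative quadratic
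\begin{equation}\label{quad}
\phi(z)=|A(s_0)v+B(s_0)w|^2+|v_l-1|^2=\tfrac12z^THz+h^Tz+1
\end{equation}
vanishes at a point $z^*\in K^n$. This formula defines $\eta=(H,h)$ as a polynomial map of degree at
most $2(d+1)$ in $(x,\re s_0,\im s_0)$.

Let $\psi(z)=\frac12z^TH_1z+h_1^Tz$. For $\eps>0$ let $z^\eps$ minimize the coercive function
$\phi+\eps\psi$ on $K^n$, and let $y^\eps$ be the gradient of this function at $z^\eps$. Since
$\phi(z^\eps)+\eps\psi(z^\eps)\le\eps\psi(z^*)$, the points $z^\eps$ are bounded and
$\phi(z^\eps)\to0$.

We claim that $(z^\eps,y^\eps)$ lies in some $W_\tau$. Write one block as $(v,qv;y',y'')$, taking
$q=0$ if $v=0$. Varying $v$ gives $y'+qy''=0$. If $q\in\{0,1\}$, the block lies in $W_q$. Otherwise
$v\ne0$, and varying $q$ gives $\re(\bar vy'')=0$. Then $y''=\ii\lambda v$ with $\lambda$ real, and
the block lies in $W_*$.

Pass to a sequence $\eps\to0$ along which $\tau$ is constant and $z^\eps\to z^0$. Then $z^0\in K^n$
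and $\phi(z^0)=0$. Since $y^\eps-(H+\eps H_1)z^\eps=h+\eps h_1$, identity (\ref{rel}) gives
$P(\eta+\eps\eta_1,C,Cz^\eps)=0$ for all $C$. Let $j$ be the least index for which
$P_j(\eta,\cdot,\cdot)$ is nonzero. Dividing by $\eps^j$ and passing to the limit, we get
\begin{equation}\label{lim}
P_j(\eta,C,Cz^0)=0\qquad\mbox{for all }C .
\end{equation}

{\it Step 3: recovering $z^0$ from $\ell$ numbers.} By Taylor's formula in $T$, some derivative
$(\partial_T^\alpha P_j)(\eta,C,Cz^0)$ is a nonzero polynomial in $C$. Choose one with $|\alpha|$
minimal. By (\ref{lim}), $|\alpha|\ge1$. Write $\partial_T^\alpha P_j=\partial R/\partial T_\mu$, where
$R$ is a $T$-derivative of $P_j$ of order $|\alpha|-1$. By minimality, $R(\eta,C,Cz^0)=0$ for all $C$.
Differentiating this identity with respect to $C_{\mu\nu}$ yields
\begin{equation}\label{kron}
\Bigl(\frac{\partial R}{\partial C_{\mu\nu}}(\eta,C,Cz^0)\Bigr)_{\nu=1}^N
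=-\frac{\partial R}{\partial T_\mu}(\eta,C,Cz^0)\;z^0 .
\end{equation}
The scalar factor on the right is a nonzero polynomial in $C$ over the field $\mathbb Q(\eta,z^0)$,
whose transcendence degree is at most $J-1$. If it vanished at all of $C^1,\dots,C^J$, their entries
would lie in a field of transcendence degree at most $J-1+J(\ell N-1)<J\ell N$. This is impossible, so
the factor is nonzero at some $C^\iota$.

Define the vector $\hat z=(\partial R/\partial C_{\mu\nu}(\eta,C^\iota,T))_{\nu=1}^N$, with blocks
$(\hat v_i,\hat w_i)$. Through (\ref{quad}) it is a polynomial map of $(x,t)$. Let $I$ be the set of
nonzero blocks of $z^0$, and put
$$
\pi_i=\re(\overline{\hat v_i}\,\hat w_i),\quad\rho_i=|\hat v_i|^2\quad(i\in I),\qquad
\pi_i=0,\quad\rho_i=1\quad(i\notin I).
$$
At $T=C^\iota z^0$, (\ref{kron}) shows that $\hat z$ is a nonzero real multiple of $z^0$. Hence
$\rho_i>0$, the numbers $q_i=\pi_i/\rho_i$ lie in $[0,1]$, and $w^0=Qv^0$. Now $\phi(z^0)=0$ means that
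$(A(s_0)+B(s_0)Q)v^0=0$ and $v^0_l=1$. So this member of the patch has the root $s_0$.

{\it Step 4: counting.} The degree of $\pi$ and $\rho$ is at most
$4(d+1)(g+1)e=O(dn^36^{n/\ell})$. As polynomial maps, they are determined by
$(\tau,l,j,\alpha,\mu,\iota,I)$, and we put all such choices on the list. The number of possible
$\alpha$ is at most $\binom{e+\ell}{\ell}\le(51n/\ell)^\ell6^n=2^{O(n)}$. Each of the other indices
also has $2^{O(n)}$ values. \eop

\head{Theorem 3} The bounds (\ref{main}) hold for $m\ge2$, $d\ge1$ and $3\le k\le n$. In particular,
for fixed $d$, $n\to\infty$ and $k=k(n)\le n$:
\begin{itemize}
\item[(a)] $\Delta_n(k)\le n^{O(1)}$ if and only if $k=\Omega(n/\log n)$;
\item[(b)] if $k\to\infty$ and $k=o(n/\log n)$, then $\Delta_n(k)=6^{(1+o(1))n/k}$.
\end{itemize}

\pf The lower bound is Theorem 1. For the upper bound, ask for each patch of each test face whether
$$
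\det\bigl(A(s)\diag(\rho)+B(s)\diag(\pi)\bigr)
$$
is stable for all $t$ satisfying the inequalities in (\ref{patch}). Accept if every answer is yes.
This test has degree $O(dn^46^{n/(k-2)})$, and it is exact by Lemma 1 and Theorem 2. Taking
logarithms gives
$$
\frac{n\log6-O(\log n)}{k+3}-\log4\ \le\ \log\Delta_n(k)\ \le\ \frac{n\log6}{k-2}+O(\log n),
$$
where the left inequality also holds for $k<3$. Both (a) and (b) follow. \eop

\section{Interval Model}

Now let each entry be a real polynomial of degree at most $d$ whose coefficients range over
independent compact intervals, possibly single points. The data $x$ lists the endpoints, and
Definition 3 is otherwise unchanged.

\head{Definition 8} A Kharitonov face is formed as in Definition 2, with the four Kharitonov
polynomials of each entry as generators and its four Kharitonov edges as segments.

\head{Lemma 7} (\cite{Mori}, \cite[Theorem 2]{WWZY}) A degree-invariant interval polynomial matrix is
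robustly stable if and only if all its Kharitonov faces are.

\head{Theorem 4} Theorems 1--3 hold for the interval model, with Kharitonov faces in place of test
faces.

\pf The family (\ref{hard}) is an interval polynomial matrix whose endpoints are affine in
$(\xi,\theta)$. A Kharitonov face has the form (\ref{face}) with coefficients linear in the
endpoints. So the same proofs apply, with Lemma 7 replacing Lemma 1. \eop

\medskip
The threshold $n/\log n$ persists for the smaller class of pencils $sI-A$, where $A$ is an interval
matrix.

\head{Theorem 5} Let $n\ge3$ and $0\le k\le n$. A $(k,\Delta)$-test that decides robust Hurwitz
stability of all real $n\times n$ interval matrices satisfies
$$
(4\Delta)^{k+3}\ge\frac{2^n}{100\,n^2}.
$$
Such tests of degree $n^{O(1)}$ exist if and only if $k=\Omega(n/\log n)$.

\pf For $r=n-2$ and $c\in\R^r$, replace (\ref{hard}) by
\begin{equation}\label{arrow}
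F(s,q)=\begin{pmatrix}s&-1&0\\ 1&s+\eps\theta&\eps\mathbf 1^T\\ c&\mathbf 1&(s+1)I+Q\end{pmatrix},
\qquad q\in{\cal B},
\end{equation}
which has the form $sI-A$. With $y_i=1+q_i$, its determinant is
$$
\prod_i(s+y_i)\,\Bigl[s^2+1+\eps s\theta-\eps\sum_i\frac{s+c_i}{s+y_i}\Bigr].
$$
The root near $\ii$ has real part
$-\frac\eps2\bigl(\theta-\sum_i(y_i-c_i)/(1+y_i^2)\bigr)+O(\eps^2)$. For $|c_i|<1/4$, the $i$th term of
the sum is largest at $y_i=c_i+\sqrt{1+c_i^2}\in(\frac12,\frac32)$. So (\ref{thr}) holds with
threshold
\begin{equation}\label{roots}
\varphi(c)=\frac12\sum_{i=1}^r\Bigl(\sqrt{1+c_i^2}-c_i\Bigr).
\end{equation}
Analytic continuation around $c_i=\ii$ changes the sign of the $i$th square root only. A nonzero
polynomial vanishing on the graph of $\varphi$ therefore vanishes on the graphs of $2^r$ distinct
functions, and has degree at least $2^r$; compare \cite{NPS}. The proof of Theorem 1, now with
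$N=n-1$, gives $(n+2k+4)^2(4\Delta)^{k+3}\ge2^{n-2}$. Since $n+2k+4\le5n$, the stated bound follows.
The upper bound is a special case of Theorem 4. \eop

\head{Remark:} For bounded $k$, Theorem 5 forces degree exponential in $n$. In particular, for large
$n$ there is no exact test for interval matrices by finitely many auxiliary matrices or matrix
segments, if their sizes are $n^{O(1)}$ and their entries are polynomials of degree $n^{O(1)}$ in the
endpoints.

\section{Example}

Consider (\ref{arrow}) with $c=0$ and $\theta=r/2-1/52$. The sum $\sum_iy_i/(1+y_i^2)$ equals $r/2$ at
the center of $\cal B$, and is at most $r/2-1/26$ on its boundary. For small $\eps$, the center is
therefore unstable while the whole boundary is stable. Faces of dimension below $n-2$ miss this
instability, so the logarithmic saving in Theorem 3 cannot be obtained with faces.

The limiting condition $\theta>\varphi(c)$, with $\varphi$ as in (\ref{roots}), shows how parameters
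are exchanged for degree. For $1\le k\le r$, split $\{1,\dots,r\}$ into nonempty groups
$I_1,\dots,I_k$ of size at most $\lceil r/k\rceil$, and put
$$
p_j(c,t_j)=\prod_{\pm}\Bigl(t_j-\sum_{i\in I_j}\pm\sqrt{1+c_i^2}\Bigr),
$$
the product running over all choices of signs. This is a polynomial of degree $2^{|I_j|}$, and its
largest root has all signs positive. Hence $\theta>\varphi(c)$ if and only if
$$
s+2\theta+\sum_ic_i-\sum_jt_j
$$
is stable for all $t\in\R^k$ with $p_1=\dots=p_k=0$. This is one question with $k$ parameters and
degree $2^{\lceil r/k\rceil}$. Theorem 2 achieves an exchange of the same kind when the parameters are
fully coupled and cannot be split into groups.

For the full model with $n=100$, Theorem 1 shows that every exact test by one-parameter families has
degree above $10^{15}$.

\section{Conclusions}

For robust Hurwitz stability of degree-invariant polytopic or interval polynomial matrices with a
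fixed positive bound on the entry degree, order $n/\log n$ parameters are necessary and sufficient
for an exact test of polynomial degree. For $k\to\infty$ with $k=o(n/\log n)$, the least degree is
$6^{(1+o(1))n/k}$. The patches come from a dimension count and may have very many terms, so no gain
in running time is claimed. Our bounds do not determine the exact exponent for bounded $k$. For
interval matrices they place the base only between $2$ and $6$.

\end{document}
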